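\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\ex{\mathcal{E}}
\def\out{\mathrm{out}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Neighbor Embedding with Truncated Losses:\\
A Sharp Threshold for the Crowding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visualization method t-SNE was introduced to solve the {\it crowding problem}: with a Gaussian kernel, many clusters are squeezed on top of each other. To our knowledge, it has never been proved that a heavy-tailed kernel removes this effect. We settle the question for the embedding objective by reading its attraction term as a truncated square loss, and the affinities between different clusters as outliers. Consider the kernel $(1+r^2/\alpha)^{-\alpha}$ in $\R^m$, and let a fraction $\eta$ of the affinity be spread between $k$ clusters. If $\eta<\min\{1,m/(2\alpha)\}$, then in every near-minimizer a typical cluster overlaps a bounded number of others, however large $k$ is. Above this threshold, global minimizers can have $k^{1-o(1)}$ overlaps. If the outlying affinities are placed adversarially, the sharp threshold is $\min\{1/3,m/(2\alpha)\}$. For t-SNE in the plane, near-minimizers separate almost all clusters for every fixed $\eta<1$, whereas the Gaussian kernel can fail for every fixed $\eta>0$.
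\end{abstract}

\section{Introduction}
Neighbor embedding is the following task. We are given an {\it affinity matrix} $P=(p_{ij})$ on $n$ data points: it is symmetric and non-negative, its diagonal is zero, and its entries sum to one. The goal is a picture $Y=(y_1,\ldots,y_n)$ in $\R^m$, usually with $m=2$, in which points of high affinity are close. The standard approach fixes a kernel $w$ and solves
\begin{align}\label{eq:kl}
\min_Y\ \mathrm{KL}(P\|Q),\qquad q_{ij}=\frac{w(y_i-y_j)}{Z(Y)},\qquad Z(Y)=\sum_{i\ne j}w(y_i-y_j).
\end{align}
Symmetric SNE uses $w(u)=e^{-\|u\|^2}$ \citep{hinton,cook}, and t-SNE uses $w(u)=(1+\|u\|^2)^{-1}$ \citep{tsne}. The stated reason for the change is the crowding problem. In high dimension a point can be at a moderate distance from very many others. The plane has no room for all of them, and their many weak attractions close the gaps between clusters. \citet{tsne} argued heuristically that a heavy tail compensates for the missing room.

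The cluster guarantees that we know do not address this claim, because they obtain separation when the affinity between clusters is negligible (see Related Work). In this paper, we study it with an idea from robust regression. \citet{xu} replace each loss $\ell$ in a finite sum by a concave truncation such as
\begin{align*}
\phi_\alpha(\ell)=\alpha\log(1+\ell/\alpha),\qquad \phi_\infty(\ell)=\ell.
\end{align*}
Small losses barely change, while the influence $\ell\phi_\alpha'(\ell)$ of a large loss is at most $\alpha$. They show that the level $\alpha$ governs the accuracy of near-minimizers and of stationary points under large noise. With the kernel $w(u)=\exp(-\phi_\alpha(\|u\|^2))$ of \citet{kobak}, problem~\eqref{eq:kl} becomes
\begin{align}\label{eq:trunc}
\min_Y\ \sum_{i\ne j}p_{ij}\,\phi_\alpha(\|y_i-y_j\|^2)+\log Z(Y).
\end{align}
Thus t-SNE is SNE truncated at level $\alpha=1$. We call a pair of points {\it stray} if they belong to different clusters, and we treat stray pairs as the outliers of~\eqref{eq:trunc}. Three questions arise: (i) does truncation keep arbitrarily many clusters apart when a constant fraction $\eta$ of the affinity is stray; (ii) how much truncation is needed for a given $\eta$; (iii) what changes when an adversary places the stray affinity. We obtain the following answers.
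\begin{itemize}
\item We bound the crowding of {\it every} embedding by its excess loss. The bound does not depend on the number of clusters. It holds for $\eta<\min\{1,m/(2\alpha)\}$ if the stray affinity is diffuse, and for $\eta<\min\{1/3,m/(2\alpha)\}$ if it is adversarial. Neighbor graphs of polylogarithmic degree are covered.
\item For $\alpha\le m/2$, which includes t-SNE in the plane, we show that near-minimizers separate the clusters. After a small fraction of the points is removed, the gaps exceed the cluster diameters by any prescribed factor.
\item We prove that both thresholds are sharp. In particular, for every $\eta\in(0,1)$ there are inputs that planar t-SNE separates, while in every global minimizer of SNE some cluster overlaps $k^{1-o(1)}$ others, even after such a removal.
\end{itemize}
These are statements about the objective. We do not prove that gradient descent from a random start reaches a small excess loss.

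\section{Related Work}
The closest earlier result is that of \citet{shaham}, who showed that global minimizers of the SNE objective separate well-separated clusters. Their argument covers a family of kernels that includes a variant of t-SNE, so it {\it does not distinguish light tails from heavy tails}.

A second line of work analyzes gradient descent with early exaggeration. \citet{linderman} proved that each cluster contracts, without excluding overlaps between clusters. \citet{arora} proved separation for $k\ll n^{1/5}$ spherical and well-separated clusters. Our notion of separation is modeled on theirs. \citet{cai} related early exaggeration to power iteration and also studied the subsequent phase, for nearly block-diagonal affinities. These results describe the algorithm, which ours do not. However, their guarantees for separating all clusters need {\it a vanishing amount of stray affinity}. We allow any constant fraction below the threshold and put no upper bound on $k$.

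The choice of tail has mainly been studied by experiments. \citet{parametric} proposed a Student kernel with $m-1$ degrees of freedom, which is $\alpha=m/2$ up to scaling. \citet{kobak} observed that smaller $\alpha$ reveals finer clusters. Our results identify $\alpha=m/2$ as the lightest tail that tolerates every $\eta<1$. The decomposition into attraction and repulsion is standard \citep{elastic,bohm}. Large-sample limits of the t-SNE objective were studied by \citet{auffinger}, \citet{murray} and \citet{calder}.

In robust statistics, $\phi_\alpha$ applied to a squared residual is the Cauchy loss \citep{black}. \citet{mizera} related the breakdown point of a regression M-estimator to the growth of its loss. Like them, we use the fact that a slowly growing loss is insensitive to constant factors in its argument. Here the coefficient of the logarithm also matters, because it competes with the volume growth of $\R^m$.

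\section{Neighbor Embedding with Truncated Losses}
\subsection{Preliminaries and Notations}
The set $[n]$ is partitioned into clusters $V_1,\ldots,V_k$ of size $s=n/k$, where $k,s\ge3$. The cluster of point $i$ is $a(i)$. Sums over pairs run over ordered pairs. For $\alpha\in(0,\infty]$ let $f(u)=\phi_\alpha(\|u\|^2)$ and $w=e^{-f}$. We write $f(r)$ and $w(r)$ for their values at $\|u\|=r$. Define
\begin{align*}
A(Y)=\sum_{i\ne j}p_{ij}f(y_i-y_j),\qquad g(Y)=\frac{Z(Y)}{ns},\qquad J(Y)=A(Y)+\log g(Y).
\end{align*}
The function $J$ differs from $\mathrm{KL}(P\|Q)$ by a constant, so $J_*=\inf J$ is finite. The {\it excess loss} is $\ex(Y)=J(Y)-J_*$. We measure crowding in a way that does not depend on the scale of the picture.

\begin{definition}
For $S\subseteq[n]$ let $S_a=\{y_i:i\in S\cap V_a\}$. For $\epsilon\in(0,1)$ and $K\ge1$, the {\bf crowding number} of $Y$ is
\begin{align*}
\chi_{\epsilon,K}(Y)=\min_{|S|\ge(1-\epsilon)n}\ \max_a\ \#\{b:\ \dist(S_a,S_b)\le K\diam(S_a)\},
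\end{align*}
where $a$ and $b$ range over the clusters that meet $S$.
\end{definition}
We always have $1\le\chi_{\epsilon,K}\le k$. The value $1$ means that, after at most $\epsilon n$ points are removed, the distance from each cluster to all the others exceeds $K$ times its diameter.

\begin{ass}\label{ass}
Let $\eta\in(0,1)$, $\kappa\ge1$ and $\delta\in[0,1/2]$. There is a reference affinity matrix $\bar P$ with entries at most $\kappa/(ns)$ such that
\begin{align}\label{eq:spec}
\Big|\sum_{i,j}(p_{ij}-\bar p_{ij})(v_i-v_j)^2\Big|\le\delta\sum_{i,j}\bar p_{ij}(v_i-v_j)^2\qquad\text{for all }v\in\R^n,
\end{align}
and one of the following holds.
\begin{itemize}
\item[{\rm(D)}] {\bf Diffuse case.} Distinct points of the same cluster have $\bar p_{ij}\ge1/(\kappa ns)$. The stray entries of $\bar P$ are at most $\kappa/n^2$, and their sum is at most $\eta$.
\item[{\rm(A)}] {\bf Adversarial case.} Distinct points of the same cluster have $\bar p_{ij}\ge(1-\eta)/(ns)$. In each row of $\bar P$ the stray entries sum to at most $\eta/n$.
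\end{itemize}
\end{ass}
\noindent{\bf Remark.} One may take $P=\bar P$ and $\delta=0$. Condition~\eqref{eq:spec} also lets $P$ be a sparse sample of $\bar P$ (Section~\ref{sec:ex}). Case (D) is the situation described by \citet{tsne}. In case (A), the stray affinity may be arranged to suggest different clusters.

Define the threshold
\begin{align*}
\eta_*=\min\Big\{1,\frac m{2\alpha}\Big\}\ \text{ in case (D)},\qquad \eta_*=\min\Big\{\frac13,\frac m{2\alpha}\Big\}\ \text{ in case (A)}.
\end{align*}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,\alpha,\eta,\kappa$. They may change from line to line.

\subsection{Crowding Bounds from the Excess Loss}
Our first result applies to every embedding, however it was computed.

\begin{thm}\label{thm:crowd}
Suppose Assumption~\ref{ass} holds with $\eta<\eta_*$. Then for all $Y$, $\epsilon\in(0,1)$ and $K\ge1$,
\begin{align*}
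\chi_{\epsilon,K}(Y)\le K^{2\alpha}\exp\Big(\frac C\epsilon\big(1+\ex(Y)+\delta\log n\big)\Big).
\end{align*}
\end{thm}
\noindent{\bf Remark.} If $\ex(Y)$ and $\delta\log n$ are bounded, then so is the crowding number, for any $k$. A descent method started from such an embedding keeps this bound forever.

The threshold has a simple explanation. Suppose $\alpha>m/2$ and each cluster overlaps $G$ others. Spreading the clusters by a factor $G^{1/m}$ lowers $\log Z$ by about $\log G$. Because of the truncation, the loss of a stray pair rises by at most $(2\alpha/m)\log G$, however long the pair is. The move is therefore profitable when $2\alpha\eta<m$.

\subsection{Separation of Clusters by t-SNE}
With enough truncation, the remaining overlaps disappear. Let $\beta$ be $ns$ times the largest stray entry of $\bar P$.

\begin{thm}\label{thm:sep}
Suppose $\alpha\le m/2$ and Assumption~\ref{ass} holds with $\eta<\eta_*$. For every $\epsilon\in(0,1)$ and $K\ge1$ there is $c_0>0$, depending only on $m,\alpha,\eta,\kappa,\epsilon,K$, such that
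\begin{align*}
\max\{\ex(Y),\ \delta\log n,\ \beta,\ 1/s\}\le c_0\quad\Longrightarrow\quad\chi_{\epsilon,K}(Y)=1.
\end{align*}
\end{thm}
\noindent{\bf Remark.} In case (D) we have $\beta\le\kappa/k$ and $\eta_*=1$. So near-minimizers of planar t-SNE separate the clusters even if $99\%$ of the affinity is stray, once $k$ and $s$ exceed a constant. The value of $c_0$ given by our proof is very small, and we have not tried to optimize it.

\subsection{Stationary Points and Failure above the Threshold}
The value $m/(2\alpha)$ is already visible in the first-order condition. Let $\psi_\alpha(\ell)=\ell\phi'_\alpha(\ell)$.

\begin{prop}\label{prop}
For any affinity matrix $P$ and any $\alpha\in(0,\infty]$, every stationary point $Y$ of $J$ satisfies
\begin{align*}
\sum_{i\ne j}p_{ij}\,\psi_\alpha(\|y_i-y_j\|^2)\le\frac m2\Big(1+\frac n{Z(Y)}\Big).
\end{align*}
\end{prop}
\noindent{\bf Remark.} A very long pair has $\psi_\alpha$ close to $\alpha$. Hence a stationary point with $Z\gg n$ can keep at most about $m/(2\alpha)$ of the affinity on very long pairs.

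A small picture need not be crowded, since its clusters could be smaller still. We therefore give an input on which overlap is forced. Let the points be the pairs $(a,b)\in[k]^2$ with $a\ne b$, so that $s=k-1$. The point $i=(a,b)$ belongs to $V_a$ and slightly resembles a second cluster $b(i)=b$. Let $U$ and $U'$ be the uniform affinity matrices on non-stray and on stray pairs, respectively. Define
\begin{align}\label{eq:inst}
\bar P=(1-\eta)U+\eta U',\quad H_{ij}=\frac{1\{j\in V_{b(i)}\}+1\{i\in V_{b(j)}\}}{2ns},\quad P^\lambda=(1-\lambda)\bar P+\lambda H.
\end{align}

\begin{thm}\label{thm:fail}
Let $\alpha\in(0,\infty]$ and $m/(2\alpha)<\eta<1$. There is $c_1>0$, depending only on $m,\alpha,\eta$, such that the following holds for $k\ge1/c_1$ and $0<\lambda\le c_1$. The matrix $P^\lambda$ satisfies both cases of Assumption~\ref{ass} with $\kappa=2/(1-\eta)$ and $\delta=2\lambda/\eta$. Its objective has a global minimizer, and every stationary point $Y$ with $\ex(Y)\le c_1$ has
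\begin{align*}
\chi_{c_1,1}(Y)\ge c_1\lambda^mk.
\end{align*}
\end{thm}
\noindent{\bf Remark.} Take $m=2$, any $\eta\in(0,1)$, $\lambda=1/\log^2n$, and $k$ large. Near-minimizers of t-SNE have crowding number $1$ by Theorem~\ref{thm:sep}. On the same input, global minimizers of SNE have crowding number $\Omega(k/\log^4k)$.

In the adversarial case there is a second obstruction, which no truncation level removes.

\begin{thm}\label{thm:third}
Let $1/3<\eta<\min\{1,m/(2\alpha)\}$ and $c_2=(3\eta-1)/40$. For all large even $k$, there is a matrix $P$ satisfying case (A) with $\kappa=2$ and $\delta=0$ for which every $Y$ with $\ex(Y)\le1$ has $\chi_{c_2,1}(Y)\ge c_2k$.
\end{thm}

Call $\eta\in(0,1)$ {\it tolerated} if, for each $\kappa,\epsilon,K$, the number $\chi_{\epsilon,K}(Y)$ is bounded over all $k,s$, all $P$ satisfying Assumption~\ref{ass} with $\delta\le1/\log n$, and all $Y$ with $\ex(Y)\le1$. The {\it breakdown point} is the supremum of the tolerated values, or $0$ if there are none.

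\begin{cor}
In both cases the breakdown point equals $\eta_*$. For SNE it is $0$. For planar t-SNE it is $1$ in case (D) and $1/3$ in case (A).
\end{cor}
Indeed, Theorem~\ref{thm:crowd} covers $\eta<\eta_*$, and Theorem~\ref{thm:fail} with $\lambda=1/\log^2n$ excludes $\eta>m/(2\alpha)$. Theorem~\ref{thm:third} excludes the remaining values above $1/3$ in case (A), because that condition becomes weaker as $\eta$ grows.

\section{Examples}\label{sec:ex}
We check Assumption~\ref{ass} for a dense input and a sparse one.

\medskip\noindent{\bf Nearly equidistant clusters.} Suppose the squared distances between data points lie in $[d_0-h,d_0+h]$ within clusters, and in $[d_0+\log k-h,\,d_0+\log k+h]$ across clusters. Let $p_{ij}$ be proportional to $e^{-d_{ij}^2}$, where $d_{ij}$ is the distance. After a common rescaling, the weights lie in $[e^{-h},e^h]$ within clusters and in $[e^{-h}/k,e^h/k]$ across clusters. Their sum lies between $nse^{-h}/2$ and $2nse^h$. So case (D) holds with $\delta=0$, $\kappa=2e^{2h}$ and $\eta=\kappa/(\kappa+1)$. Theorem~\ref{thm:sep} applies to planar t-SNE for every fixed $h$, once $k$ and $s$ are large.

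\medskip\noindent{\bf Sparse neighbor graphs.} Let $\bar P=(1-\eta)U+\eta U'$, now for any $k$ and $s$. Join each unordered pair independently with probability $\Delta n\bar p_{ij}$, where $C\log n\le\Delta\le s-1$. Let $P$ be the adjacency matrix divided by the sum of its entries. A point has about $\Delta$ neighbors, of which about $\eta\Delta$ are in wrong clusters. The expected Laplacian is at least $c\Delta$ on the vectors orthogonal to the constants, and each edge contributes a matrix of norm $2$. By the matrix Chernoff bound \citep{tropp}, with probability $1-1/n$ the Laplacian, and hence its trace, is within a factor $1\pm C\sqrt{\log n/\Delta}$ of its expectation. So case (D) holds with $\delta=O(\sqrt{\log n/\Delta})$, and $\delta\log n\to0$ when $\Delta\gg\log^3n$.

\section{Conclusions}
We have treated the attraction term of neighbor embedding as a truncated loss and determined how much stray affinity each truncation level tolerates. In the plane, the kernel of t-SNE is the lightest-tailed member of the family that prevents crowding for every diffuse fraction below one. It remains open whether gradient descent from a random start reaches bounded excess loss, and whether Theorem~\ref{thm:sep} extends to $\alpha>m/2$.

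\appendix
\section{Properties of the truncated loss}\label{app:prop}
In Appendices~\ref{app:prop}--\ref{app:sep} and~\ref{app:third} we have $\alpha<\infty$, and we fix $\nu$ with $2\alpha\eta<\nu<\min\{m,2\alpha\}$. From $f(u)=\alpha\log(1+\|u\|^2/\alpha)$ we get, for $t\ge1$,
\begin{align}\label{eq:f}
\big|f(u)-2\alpha\log_+\|u\|\big|\le C,\qquad f(u+v)\le f(u)+f(v)+C,\qquad f(tu)\le f(u)+2\alpha\log t.
\end{align}
Let $\xi,\xi',\xi_1,\xi_2,\ldots$ be independent and uniform in the unit ball of $\R^m$. If $h\ge0$ is radial and non-increasing, its average over a ball of given radius is largest for the centered ball:
\begin{align}\label{eq:center}
\E\,h(u+t\xi)\le\E\,h(t\xi).
\end{align}
The function $\theta(t)=\E\,w(t\xi)=mt^{-m}\int_0^tw(r)r^{m-1}dr$ is continuous and decreases strictly to $0$. For $t\ge1$ it has order $t^{-m}$, $t^{-m}\log(et)$ or $t^{-2\alpha}$, according as $2\alpha>m$, $2\alpha=m$ or $2\alpha<m$. Hence
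\begin{align}\label{eq:theta}
\theta(t)\ge ct^{-2\alpha},\qquad\theta(t')\le C(t/t')^{\nu}\theta(t)\qquad(1\le t\le t').
\end{align}
Moreover,
\begin{align}\label{eq:smooth}
\E\,w\big(t(u+\xi-\xi')\big)\le C\theta(t)w(u)\qquad(t\ge1,\ u\in\R^m).
\end{align}
For $\|u\|\le4$, this follows from~\eqref{eq:center} and $w(u)\ge c$. For $\|u\|>4$ we have $\|u+\xi-\xi'\|\ge\|u\|/2$, so the left side is at most $Ct^{-2\alpha}\|u\|^{-2\alpha}$, and~\eqref{eq:theta} applies.

For an embedding $X$, let $M(r)$ count the pairs $(i,j)\in[n]^2$ with $\|x_i-x_j\|\le r$, including those with $i=j$.

\begin{lemma}\label{lem:pack}
For $0<r\le R$ we have $M(R)\le C(R/r)^mM(r)$, with $C$ depending only on $m$. Also, $Z(X)+n\ge c\,\theta(R)M(R)$.
\end{lemma}
\begin{proof}
Tile $\R^m$ by cubes of diameter $r$, indexed by $z\in\mathbb Z^m$. Let $n_z$ be the number of points in cube $z$. Then $M(r)\ge\sum_zn_z^2$. The indices of two points within distance $R$ differ by one of at most $C(R/r)^m$ vectors $o$, and $\sum_zn_zn_{z+o}\le\sum_zn_z^2$. This proves the first claim. The second follows from
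\begin{align*}
Z+n=\int_0^\infty M(r)|w'(r)|\,dr\ge cM(R)\int_0^\infty\min\{1,(r/R)^m\}|w'(r)|\,dr=cM(R)\theta(R).
\end{align*}
\end{proof}

The next lemma replaces $P$ by $\bar P$. Bars denote quantities defined with $\bar P$.

\begin{lemma}\label{lem:transfer}
Under~\eqref{eq:spec}, every $Y$ satisfies $\bar\ex(Y)\le2\ex(Y)+C\delta\log n+C/n^2$.
\end{lemma}
\begin{proof}
Following \citet{schoenberg}, we write $f$ as a mixture of squared differences. With $\omega\sim N(0,2tI)$,
\begin{align*}
f(u-v)=\int_0^\infty\big(1-e^{-t\|u-v\|^2}\big)\frac{\alpha e^{-\alpha t}}t\,dt,\qquad 1-e^{-t\|u-v\|^2}=\tfrac12\E\big|e^{\mathrm i\omega^\top u}-e^{\mathrm i\omega^\top v}\big|^2.
\end{align*}
So~\eqref{eq:spec} gives $|A-\bar A|\le\delta\bar A\le2\delta\min\{A,\bar A\}$ for every embedding.

If two points of $Y$ are within distance $n$, then $-\log g(Y)\le C\log n$, and so $A\le J+C\log n$ and $\bar A\le\bar J+C\log n$. Otherwise, shrink $Y$ until its smallest distance is $n$. This changes $J$ and $\bar J$ by at most $C/n^2$. Indeed, $f(r)=\alpha\log(r^2/\alpha)+O(n^{-2})$ for $r\ge n$, and the objective with the loss $\alpha\log(r^2/\alpha)$ is scale invariant. In both situations,
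\begin{align*}
|J(Y)-\bar J(Y)|\le2\delta\big(\min\{J(Y),\bar J(Y)\}+C\log n\big)+C/n^2.
\end{align*}
The embedding $Y=0$ shows that $J_*,\bar J_*\le\log n$. Apply the last inequality to $Y$ and to a minimizing sequence of $\bar J$, and add the results.
\end{proof}

\section{Proof of Theorem~\ref{thm:crowd}}
For an embedding $X$, let $A_\out(X)$ be the contribution of the stray pairs to $A(X)$, and define
\begin{align*}
I(X)&=\frac1{ns}\sum_{a(i)=a(j)}f(x_i-x_j),\qquad G(X)=\max\{1,g(X)\},\\
N(r)&=\frac1{ns}\#\{\text{stray }(i,j):\|x_i-x_j\|\le r\}.
\end{align*}
The {\it normalization} of $Y$ is $X=Y/\rho$, where $\rho=\max\{1,g(Y)^{-1/(2\alpha)}\}$. The theorem follows from two lemmas, which are proved in the subsections below.

\begin{lemma}\label{lem:main}
Suppose Assumption~\ref{ass} holds with $P=\bar P$ and $\eta<\eta_*$. Then the normalization $X$ of any $Y$ satisfies $I(X)+\log G(X)\le C(1+\ex(Y))$.
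\end{lemma}

\begin{lemma}\label{lem:round}
Suppose $I(X)\le B$ with $B>0$, and let $f(r)=4B/\epsilon$. Then $\chi_{\epsilon,K}(X)\le1+8N(6Kr)/\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crowd}]
By Lemmas~\ref{lem:transfer} and~\ref{lem:main}, $I(X)+\log G(X)\le B:=C(1+\ex(Y)+\delta\log n)$, where we take $C\ge1$. With $r$ as in Lemma~\ref{lem:round}, inequality~\eqref{eq:f} gives
\begin{align*}
N(6Kr)\le g(X)/w(6Kr)\le e^B(6K)^{2\alpha}e^{4B/\epsilon}.
\end{align*}
Since $X$ and $Y$ have the same crowding number, Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
We first record three estimates, which are used again in Appendix~\ref{app:third}. Define $R_1\ge1$ by $\theta(R_1)=\theta(1)/k$.

\begin{lemma}\label{lem:three}
Suppose all entries of $P$ are at most $\kappa/(ns)$.
\begin{itemize}
\item[{\rm(a)}] The normalization $X$ of $Y$ satisfies $A(X)+\log G(X)\le J(Y)+C$.
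\item[{\rm(b)}] Partition $[n]$ into groups of size at most $2s$, and let $\eta'$ be the total affinity between different groups. Then $J_*\le2\alpha\eta'\log R_1+C$.
\item[{\rm(c)}] Let $X$ be an embedding and $0\le\eta'\le\eta$. Suppose that for all $R\ge1$, the stray pairs longer than $R$ carry affinity at least $\eta'-CM(R)/n^2$. Then
\begin{align*}
A_\out(X)\ge2\alpha\eta'\log R_1-\frac{2\alpha\eta}\nu\log G(X)-C.
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $g(Y)\ge1$, then $X=Y$ and there is nothing to prove. Otherwise let
\begin{align*}
W_{ij}=\frac{w(y_i-y_j)}{g(Y)}=\big(\rho^{-2}+\|x_i-x_j\|^2/\alpha\big)^{-\alpha}\ge w(x_i-x_j).
\end{align*}
Then $\sum_{i\ne j}W_{ij}=ns$, so $G(X)=1$. Also, $J(Y)=-\sum p_{ij}\log W_{ij}$ and
\begin{align*}
f(x_i-x_j)\le\alpha\log\big(1+W_{ij}^{-1/\alpha}\big)\le-\log W_{ij}+\alpha\log2+W_{ij}.
\end{align*}
Sum with weights $p_{ij}$, and use $\sum p_{ij}W_{ij}\le\kappa$.

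(b) Put all points of the $l$-th group at $R_1\xi_l$. Then $A\le2\alpha\eta'\log R_1+C$ by~\eqref{eq:f}, and $\E\,g\le2+k\theta(R_1)\le3$ by~\eqref{eq:center}. Jensen's inequality gives $J_*\le\E A+\log\E\,g$.

(c) Write $G=G(X)$. Since $1\le G\le k$, there is $R_0\in[1,R_1]$ with $\theta(R_0)=\theta(1)G/k$. We have $Z+n\le2nsG$. So for $1\le R\le R_0$, Lemma~\ref{lem:pack} and~\eqref{eq:theta} give
\begin{align*}
M(R)/n^2\le C\theta(R_0)/\theta(R)\le C(R/R_0)^\nu.
\end{align*}
By~\eqref{eq:f} and the identity $\log_+d=\int_1^\infty1\{d>R\}\,dR/R$,
\begin{align*}
A_\out(X)\ge2\alpha\int_1^{R_0}\big(\eta'-C(R/R_0)^\nu\big)\frac{dR}R-C\ge2\alpha\eta'\log R_0-C.
\end{align*}
Finally, $1/G=\theta(R_1)/\theta(R_0)\le C(R_0/R_1)^\nu$, so $\log R_0\ge\log R_1-\nu^{-1}\log G-C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $I=I(X)$ and $G=G(X)$. By Lemma~\ref{lem:three}(a),
\begin{align}\label{eq:start}
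A(X)+\log G\le J_*+\ex(Y)+C.
\end{align}

{\it Case (D).} Let $\eta'$ be the total stray affinity. Stray entries are at most $\kappa/n^2$, so Lemma~\ref{lem:three}(c) applies. Lemma~\ref{lem:three}(b) applies with the clusters as groups. Since $A(X)\ge I/\kappa+A_\out(X)$, inequality~\eqref{eq:start} yields
\begin{align*}
I/\kappa+(1-2\alpha\eta/\nu)\log G\le\ex(Y)+C.
\end{align*}

{\it Case (A).} Independently for each cluster $a$, let $z_a$ be the position in $X$ of a uniformly random point of $V_a$. Set $t=G^{1/\nu}$ and $y'_i=t(z_{a(i)}+\xi_{a(i)})$. Pairs within a cluster now have zero loss. For a stray pair,~\eqref{eq:f} gives
\begin{align*}
f(y'_i-y'_j)\le f(x_i-x_j)+f(x_i-z_{a(i)})+f(x_j-z_{a(j)})+2\alpha\log t+C.
\end{align*}
Each row has stray affinity at most $\eta/n$, and $\frac1n\sum_i\E f(x_i-z_{a(i)})=I$. Therefore
\begin{align*}
\E A(Y')\le A_\out(X)+2\eta I+(2\alpha\eta/\nu)\log G+C.
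\end{align*}
By~\eqref{eq:smooth} and~\eqref{eq:theta}, $\E\,g(Y')\le1+C\theta(t)g(X)\le C$. Now substitute $J_*\le\E A(Y')+\log\E\,g(Y')$ and $A(X)\ge(1-\eta)I+A_\out(X)$ into~\eqref{eq:start}:
\begin{align*}
(1-3\eta)I+(1-2\alpha\eta/\nu)\log G\le\ex(Y)+C.
\end{align*}
In each case both coefficients on the left are positive.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
By averaging, there are centers $z_a$ with $\frac1n\sum_if(x_i-z_{a(i)})\le B$. Remove the points farther than $r$ from their center. By Markov's inequality there are at most $\epsilon n/4$ of them. Then remove the clusters left with fewer than $s/2$ points, which costs at most another $\epsilon n/4$ points.

The remaining clusters have diameter at most $2r$. Call two of them adjacent if their distance is at most $2Kr$. Each ordered adjacent pair gives at least $s^2/4$ stray pairs of length at most $(2K+4)r\le6Kr$. So the degrees sum to at most $4kN(6Kr)$, and at most $\epsilon k/2$ clusters have degree above $8N(6Kr)/\epsilon$. Remove these as well, and let $S$ be the set of points that remain.
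\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
We translate each cluster by an independent random vector. At a suitable scale this removes the short-range repulsion between clusters at almost no cost, which gives the following lemma.

\begin{lemma}\label{lem:jitter}
Suppose $2\alpha\le m$ and Assumption~\ref{ass} holds with $P=\bar P$ and $\eta<\eta_*$. For all $r_0,\gamma>0$ there is $c'>0$, depending only on $m,\alpha,\eta,\kappa,r_0,\gamma$, with the following property. If $\max\{\ex(Y),\beta,1/s\}\le c'$, then the normalization of $Y$ has $N(r_0)\le\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By Lemma~\ref{lem:transfer} and $n\ge s$, we have $\bar\ex(Y)\le Cc_0$. So Lemma~\ref{lem:main} gives $I(X)\le B$ for a constant $B$. Take $r$ as in Lemma~\ref{lem:round}, and apply Lemma~\ref{lem:jitter} to $\bar P$ with $r_0=6Kr$ and $\gamma=\epsilon/9$. For small $c_0$ we get $\chi_{\epsilon,K}(Y)<2$.
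\end{proof}

\subsection{Proof of Lemma~\ref{lem:jitter}}
\begin{proof}
Assume $\ex(Y)\le1$, so that $I(X),g(X)\le C$ by Lemma~\ref{lem:main}. Define
\begin{align*}
W(u)=\rho^{2\alpha}w(\rho u)=(\rho^{-2}+\|u\|^2/\alpha)^{-\alpha}\ge w(u),\qquad T(X')=\frac1{ns}\sum_{i\ne j}W(x'_i-x'_j).
\end{align*}
Every embedding $X'$ satisfies
\begin{align}\label{eq:JW}
J(\rho X')=-\sum_{i\ne j}p_{ij}\log W(x'_i-x'_j)+\log T(X').
\end{align}
Let $T=T(X)$. Then $T=1$ if $\rho>1$, and $T=g(X)\ge1$ if $\rho=1$. So $1\le T\le C$.

{\it Step 1: the averaged kernel.} We claim that for $s$ larger than a constant,
\begin{align}\label{eq:avg}
\E\,W(u+R\xi)\le CR^{-2\alpha}\log R\qquad(R\ge2,\ u\in\R^m).
\end{align}
By~\eqref{eq:center} we may take $u=0$. If $2\alpha<m$, the claim follows from $W(u)\le C\|u\|^{-2\alpha}$ and $\E\|\xi\|^{-2\alpha}<\infty$. If $2\alpha=m$, it suffices to show that $\rho\le C$, because $W\le\rho^{2\alpha}w$.

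Since $I(X)\le C$, we have $M(C)\ge ns/2$ for a suitable constant. Lemma~\ref{lem:pack} then gives $M(r)-n\ge cr^mns$ for $Cs^{-1/m}\le r\le1$. Also, $|W'(r)|\ge cr^{-m-1}$ for $r\ge1/\rho$. Hence
\begin{align*}
C\ge T=\int_0^\infty\frac{M(r)-n}{ns}|W'(r)|\,dr\ge c\log\frac1{\max\{1/\rho,\,Cs^{-1/m}\}}.
\end{align*}
For large $s$ this forces $\rho\le C$.

{\it Step 2: the scale of the translations.} Let $\Lambda\ge4$ be chosen later, and let $r_1=\max\{r_0,2\Lambda\}$. We have
\begin{align*}
\int_1^\infty N(r)r^{-2\alpha}\frac{dr}r\le C\int_0^\infty N(r)|w'(r)|\,dr\le Cg(X)\le C.
\end{align*}
The integral of $1/(r\log r)$ diverges. So there is $r_2$, depending only on $r_1$, $\Lambda$ and the constants, such that some $r\in[r_1,r_2]$ satisfies
\begin{align}\label{eq:scale}
N(r)r^{-2\alpha}\log r\le\Lambda^{-2\alpha-1}.
\end{align}
Set $R=r/\Lambda\ge2$ and $x'_i=x_i+R\xi_{a(i)}$.

{\it Step 3: the comparison.} Call a stray pair {\it near} if $\|x_i-x_j\|\le r$, and let $T_0$ be the contribution of the near pairs to $T$. Distances within clusters do not change. The length of a stray pair that is not near changes by a factor in $[1-2/\Lambda,1+2/\Lambda]$. Its value of $\log W$ thus changes by at most $C/\Lambda$, since $|d\log W/d\log r|\le2\alpha$.

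By~\eqref{eq:avg} and~\eqref{eq:scale}, the near pairs contribute at most $CN(r)R^{-2\alpha}\log R\le C/\Lambda$ to $\E\,T(X')$. Therefore
\begin{align*}
\E\,T(X')\le T-T_0+C/\Lambda.
\end{align*}
A near pair has length at most $2r$ after the translation, so
\begin{align*}
\log W(x_i-x_j)-\log W(x'_i-x'_j)\le W(x_i-x_j)+f(2r).
\end{align*}
Its affinity is at most $\beta/(ns)$. So the near pairs raise the first term of~\eqref{eq:JW} by at most $\beta(T+N(r)f(2r))\le C'\beta$. Here $C'=C(1+f(2r_2)/w(r_2))$, because $N(r)\le g(X)/w(r)$.

Combining these bounds with Jensen's inequality and $\log(1+x)\le x$ gives
\begin{align*}
-\ex(Y)\le\E J(\rho X')-J(Y)\le C/\Lambda+C'\beta-T_0/T.
\end{align*}
Since $T_0\ge w(r_0)N(r_0)$, we conclude that $N(r_0)\le C(\ex(Y)+1/\Lambda+C'\beta)/w(r_0)$. First choose $\Lambda$ large, which fixes $C'$, and then choose $c'$ small.
\end{proof}

\section{Proof of Proposition~\ref{prop}}
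\begin{proof}
Let $\ell_{ij}=\|y_i-y_j\|^2$ and $w_{ij}=w(y_i-y_j)$. The derivative of $J(\sqrt t\,Y)$ vanishes at $t=1$, so
\begin{align*}
\sum_{i\ne j}p_{ij}\psi_\alpha(\ell_{ij})=\frac1Z\sum_{i\ne j}w_{ij}\psi_\alpha(\ell_{ij}).
\end{align*}
Let $\tau$ be Gamma distributed with shape and rate $\alpha$, or let $\tau=1$ if $\alpha=\infty$. Then $w_{ij}=\E\,e^{-\tau\ell_{ij}}$ and $w_{ij}\psi_\alpha(\ell_{ij})=\E\,\tau\ell_{ij}e^{-\tau\ell_{ij}}$. The function $(m/2-\tau\|u\|^2)e^{-\tau\|u\|^2}$ is $-1/(4\tau)$ times the Laplacian of a Gaussian. Its Fourier transform is thus non-negative, and its sum over all differences $u=y_i-y_j$, including $i=j$, is non-negative. Averaging over $\tau$ gives $\sum_{i\ne j}w_{ij}\psi_\alpha(\ell_{ij})\le\frac m2(Z+n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}
In this section $\alpha=\infty$ is allowed. The matrices $U$, $U'$ and $H$ in~\eqref{eq:inst} have row sums $1/n$. The matrix $\bar P$ satisfies (D) and (A) with $\kappa=2/(1-\eta)$, and for large $k$ its off-diagonal entries are at least $\eta/n^2$. If $v$ has empirical variance $\sigma^2$, then
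\begin{align*}
\sum_{i,j}H_{ij}(v_i-v_j)^2\le4\sigma^2,\qquad\sum_{i,j}\bar p_{ij}(v_i-v_j)^2\ge2\eta\sigma^2.
\end{align*}
This gives~\eqref{eq:spec} with $\delta=2\lambda/\eta$. The next lemma, proved below, says that the whole picture stays bounded.

\begin{lemma}\label{lem:tight}
For $k\ge C$ and $\lambda\le c$, every $Y$ with $\ex(Y)\le1$ satisfies
\begin{align*}
Z(Y)\ge cn^2,\qquad\frac1{n^2}\sum_{i,j}f(y_i-y_j)\le C,\qquad I(Y)\le C.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
By Lemma~\ref{lem:tight}, the set $\{\ex\le1\}$ is compact up to translation, so a global minimizer exists. Suppose that no $c_1$ works. Then there is a sequence of inputs and stationary points $Y$, indexed by numbers $\epsilon\to0$, with
\begin{align*}
k\ge1/\epsilon,\qquad\lambda\le\epsilon,\qquad\ex(Y)\le\epsilon,\qquad\chi:=\chi_{\epsilon,1}(Y)<\epsilon\lambda^mk.
\end{align*}
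Let $S$ attain the crowding number, and put $\diam\emptyset=0$. All limits below are taken along this sequence.

{\it Step 1: most clusters are much smaller than $\lambda$.} Fix $\tau,\gamma\in(0,1)$. By Lemma~\ref{lem:tight} and Markov's inequality, a ball of radius $R=R(\gamma)\ge1$ contains all but $\gamma n$ points. At most $(\gamma+\epsilon)k$ of the sets $S_a$ miss this ball. Cover the ball by $C(R/(\tau\lambda))^m$ cubes of diameter $\tau\lambda$. A cube that meets some $S_a$ with $\diam S_a>\tau\lambda$ meets at most $\chi$ of the sets $S_b$. So the fraction of clusters with $\diam S_a>\tau\lambda$ is at most $\gamma+\epsilon+C\epsilon(R/\tau)^m$. It follows that, for a uniformly random cluster $a$,
\begin{align}\label{eq:small}
\diam(S_a)/\lambda\to0\quad\text{in probability}.
\end{align}

{\it Step 2: a cluster pulls like a single point.} Let $F_b(y)=\frac1s\sum_{l\in V_b}\nabla f(y-y_l)$. The maps $\nabla f$ and $\nabla w$ are $C$-Lipschitz, and $\nabla f$ is bounded if $\alpha<\infty$. Hence $\|\nabla f(u)-\nabla f(v)\|^2\le Cf(u-v)$, for finite $\alpha$ and for $\alpha=\infty$.

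Let $j$ be a uniform point and $l$ a uniform point of the same cluster. Then $f(y_j-y_l)\to0$ in probability by~\eqref{eq:small}, and its mean $I(Y)$ is bounded. Thus $\E\sqrt{f(y_j-y_l)}\to0$, and
\begin{align}\label{eq:pull}
\sup_y\|F_{a(j)}(y)-\nabla f(y-y_j)\|\to0\quad\text{in probability}.
\end{align}

{\it Step 3: stationarity.} For $i=(a,b)$ and $j\ne i$, the number $\pi_{aj}=p_{ij}-\lambda1\{j\in V_b\}/(2ns)$ is non-negative and depends only on $a$ and $j$. Define
\begin{align*}
\Phi_a(y)=n\sum_{j=1}^n\pi_{aj}\nabla f(y-y_j)+\frac nZ\sum_{j=1}^n\nabla w(y-y_j).
\end{align*}
This map is $C$-Lipschitz, because $n\sum_j\pi_{aj}\le2$ and $Z\ge cn^2$. Since $\nabla f(0)=\nabla w(0)=0$, stationarity at the point $(a,b)$ reads $\Phi_a(y_{ab})+\frac\lambda2F_b(y_{ab})=0$. Hence, for distinct $a,b,b'$,
\begin{align}\label{eq:stat}
\|F_b(y_{ab})-F_{b'}(y_{ab'})\|\le C\|y_{ab}-y_{ab'}\|/\lambda.
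\end{align}
Let $i,j,l$ be independent uniform points, with clusters $a,b,b'$. With probability tending to one, these clusters are distinct and the points $i$, $(a,b)$, $(a,b')$ lie in $S$. By~\eqref{eq:small},~\eqref{eq:stat} and the Lipschitz property of $F_b$ and $F_{b'}$, we get $F_b(y_i)-F_{b'}(y_i)\to0$ in probability.

Write $D_{ij}=\nabla f(y_i-y_j)=-D_{ji}$. By~\eqref{eq:pull}, $D_{ij}-D_{il}\to0$ in probability. The same holds for every permutation of $i,j,l$, so
\begin{align*}
2D_{ij}=(D_{ij}-D_{il})+(D_{lj}-D_{li})+(D_{jl}-D_{ji})\to0\quad\text{in probability}.
\end{align*}
Now $\|\nabla f(u)\|=2\|u\|/(1+\|u\|^2/\alpha)$, and $\|y_i-y_j\|$ is bounded in probability by Lemma~\ref{lem:tight}. Therefore $y_i-y_j\to0$ in probability. So $Z/n^2\to1$, and $J(Y)\ge J(0)-o(1)$.

{\it Step 4: a collapsed picture is not near-optimal.} The total stray affinity is $\eta+o(1)$, and it is divided equally among the pairs of clusters. Put $\lfloor k/2\rfloor$ clusters at $0$ and the others at a point $u$ with $f(u)=h:=2(1-\eta)$. This gives
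\begin{align*}
J_*-J(0)\le\frac{\eta h}2+\log\frac{1+e^{-h}}2+o(1)\le-\frac{(1-\eta)h}2+\frac{h^2}8+o(1)=-\frac{(1-\eta)^2}2+o(1).
\end{align*}
Together with Step 3, this contradicts $\ex(Y)\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tight}}
\begin{proof}
Choose a finite $\alpha'\le\alpha$ and $\gamma\in(0,1/2)$ such that $\eta_1=(1-\gamma)^2\eta$ satisfies $2\alpha'\eta_1>m$. Let $\lambda\le\gamma$. Since $\phi'_\alpha\ge\phi'_{\alpha'}$,
\begin{align}\label{eq:growth}
f(R)-f(r)\ge2\alpha'\log(R/r)-C\qquad(1\le r\le R).
\end{align}
From $J(Y)\le J(0)+1$ we get $A+\log(Z/n^2)\le1$.

Let $R$ be the least radius at least $1$ with $M(R)\ge\gamma n^2$, and let $r=\max\{1,C_1Rn^{-1/m}\}$. For large $n$ we have $r\le R$. If the constant $C_1$ is large enough, the first part of Lemma~\ref{lem:pack} gives $M(r)\ge c(r/R)^mn^2\ge2n$. So $Z\ge nw(r)$, and $L:=\log_+(n/Z)$ satisfies $L\le f(r)$. We also have
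\begin{align}\label{eq:ZL}
Ze^L=\max\{Z,n\}\ge c(r/R)^mn^2.
\end{align}
If $r=1$, this follows from $Z+n\ge w(1)M(1)$. If $r>1$, it follows from $(r/R)^mn^2=C_1^mn$.

Write $f_{ij}=f(y_i-y_j)$. Then $\sum p_{ij}(L-f_{ij})_+\le1$. Indeed, the sum vanishes if $L=0$, and otherwise it is at most $e^LZ\max p_{ij}\le1$. If $R>1$, then at least $(1-\gamma)n^2$ pairs have length at least $R$, and they carry affinity at least $\eta_1$. So
\begin{align*}
A-L\ge\sum_{i\ne j}p_{ij}(f_{ij}-L)_+-1\ge\eta_1\big(f(R)-f(r)\big)-1.
\end{align*}
This is also true if $R=r=1$. Combining it with~\eqref{eq:growth} and~\eqref{eq:ZL},
\begin{align*}
1\ge(A-L)+\log(Ze^L/n^2)\ge(2\alpha'\eta_1-m)\log(R/r)-C.
\end{align*}
Thus $R/r\le C$. For large $n$ this forces $r=1$ and $R\le C$. Then $Z\ge w(R)\gamma n^2-n\ge cn^2$, and so $A\le C$. The other two bounds follow, because $p_{ij}\ge c/n^2$ for all $i\ne j$ and $p_{ij}\ge c/(ns)$ within clusters.
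\end{proof}

\section{Proof of Theorem~\ref{thm:third}}\label{app:third}
\begin{proof}
Let $s=k/2$. Call half of the clusters left and the other half right. In each left cluster, assign the $s$ points bijectively to the $s$ right clusters. Set $p_{ij}=(1-\eta)/(n(s-1))$ for distinct points of the same cluster. Set $p_{ij}=p_{ji}=\eta/(ns)$ if $i$ is a left point assigned to the cluster of $j$. All other entries are zero. Every row has stray affinity $\eta/n$, so case (A) holds. The affinity between a given left cluster and a given right cluster is $4\eta/k^2$, counting both orders.

Group each right cluster with the $s$ left points assigned to it. Only pairs inside left clusters carry affinity between groups. So Lemma~\ref{lem:three}(b) gives
\begin{align}\label{eq:alt}
J_*\le\alpha(1-\eta)\log R_1+C.
\end{align}
Suppose $\ex(Y)\le1$ and $\chi_{c_2,1}(Y)<c_2k$. Let $X$ be the normalization of $Y$, and let $S$ attain its crowding number. Discard the following stray pairs:
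\begin{itemize}
\item those with an endpoint outside $S$, whose affinity is at most $2c_2$;
\item those touching one of the at most $2c_2k$ clusters with $|S\cap V_a|<s/2$, whose affinity is at most $4c_2$;
\item those between clusters with $\dist(S_a,S_b)\le\max\{\diam S_a,\diam S_b\}$. There are at most $c_2k^2$ such pairs of clusters, so this affinity is at most $4c_2$.
\end{itemize}
If a remaining pair between clusters $a$ and $b$ has length at most $R$, then all pairs in $(S\cap V_a)\times(S\cap V_b)$ have length at most $3R$. This can happen for at most $4M(3R)/s^2$ pairs of clusters. By Lemma~\ref{lem:pack}, their affinity is at most $16M(3R)/n^2\le CM(R)/n^2$.

So Lemma~\ref{lem:three}(c) applies with $\eta'=\eta-10c_2$. Using $2\alpha\eta<\nu$, Lemma~\ref{lem:three}(a) and~\eqref{eq:alt}, we get
\begin{align*}
2\alpha\eta'\log R_1-C\le A(X)+\log G(X)\le\alpha(1-\eta)\log R_1+C.
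\end{align*}
But $2\eta'-(1-\eta)=(3\eta-1)/2>0$, and $R_1\to\infty$ as $k\to\infty$. This is a contradiction for large $k$.
\end{proof}

\end{document}
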